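# The number of datasets needed to learn shared signs in integrative sparse principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrative sparse PCA can encourage the loadings of several datasets to agree in sign while leaving their magnitudes free. We determine how many datasets are needed to learn such a sign pattern. Consider $M$ rank-one spiked Gaussian datasets with identity noise covariance. Each has $n$ observations on $d$ variables and spike variance at most $\lambda$, where $\lambda\ge1$. Up to orientation, the loadings follow one unknown sign pattern with at most $s$ nonzero entries, and they are otherwise arbitrary. The error is the average spike variance on wrongly signed variables, relative to $\lambda$. Put $\Delta=s/(n\lambda)$ and $B=s/(n\lambda^2)$, and let $\Delta,M\to\infty$. For $s=d$, the minimax error vanishes if and only if
$$M\gg\Delta^2\big[1+B\min\{n,\ln^2(e+B)\}\big].$$
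We also obtain the threshold for every $s<d$. Identical loadings require only about $\Delta$ datasets when $s=d$. Sharing signs alone therefore squares the requirement above the spectral threshold and, for fixed $\lambda$, cubes it up to a logarithmic factor. For bounded $n$, an estimator computed by convex programming attains the threshold.

*AMS subject classifications:* 62H25, 62C20

*Keywords:* Integrative analysis; Minimax risk; Sign coherence; Sparse PCA

## 1. Introduction

Principal component analysis (PCA) is unreliable when variables greatly outnumber observations. Sparsity helps, but only if the spike is strong relative to the number of relevant variables [3,5,16]. When it is not, one may pool several studies. Fang et al. [8] developed integrative sparse PCA for this purpose, with two contrasted penalties. One draws the magnitudes of the loadings together across datasets. The other draws only their signs together, and they describe similarity in sign, informally, as the weaker requirement.

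How much weaker is it? The consistency theory of [8] does not say. It concerns spikes strong enough for each dataset to be analyzed alone, and its rate does not depend on the number of datasets. We consider the opposite situation, in which no loading vector can be estimated from its own dataset. There are two obstacles to learning the common signs. Different datasets may put their weight on different variables, and each principal component has an unknown orientation.

Several lines of work are related. Sign-coherent penalties have been analyzed in regression [6], and common supports in multi-task normal means and PCA [2,11]. PCA of one dataset under a known sign constraint is studied in [12,14]. Xiang and Zhou [18] show how unknown source orientations turn a mean problem into a PCA problem when all sources share one direction. Shah et al. [15] recover binary labels from workers with question-specific reliabilities, and our loss is an analogue of their difficulty-weighted loss. Under their ordering constraints, heterogeneity costs only logarithmic factors. To our knowledge, the number of datasets needed under shared signs and unrestricted magnitudes has not been determined before.

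We determine it up to constant factors, for all $n$, $s$, $d$ and $\lambda\ge1$ with $s/(n\lambda)$ large. The cost of heterogeneous magnitudes turns out to be polynomial. A further cost arises from the unobserved scores below the spectral threshold of ordinary PCA.

Section 2 gives the model, the theorems and the estimator. Section 3 works out special cases, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2. Methods

### 2.1. A single dataset

Write $|\cdot|$ for the Euclidean norm. A $d\times n$ matrix with iid $\mathcal N(0,I_d+\theta\theta^\top)$ columns can be represented as
$$X=\theta z^\top+W,$$
where the score vector $z\in\mathbb R^n$ and the matrix $W$ have independent standard normal entries. Suppose that $\theta$ has $s$ nonzero entries and $|\theta|^2=\lambda\ge1$. Define
$$\Delta=\frac{s}{n\lambda},\qquad B=\frac{s}{n\lambda^2},\qquad L=\ln\frac{ed}{s},\qquad \ell=\min\{\sqrt n,\ \ln(e+B)\}.$$
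Consistent estimation of the direction of $\theta$ requires $\Delta\to0$ in the worst case [3,5]. Thus a large $\Delta$ is the factor by which one dataset falls short. The condition $B<1$ says that the spike is above the spectral threshold for PCA on the $s$ relevant variables [13]. Note that $B\le\Delta$ and $\ell\ge1$.

### 2.2. Multiple datasets with shared signs

We observe independent matrices $X^{(m)}=\theta^{(m)}z^{(m)\top}+W^{(m)}$, $m\in\{1,\dots,M\}$, each of the above form. Let $\mathcal S$ be the set of vectors in $\{-1,0,1\}^d$ with at most $s$ nonzero entries. For $\tau\in\mathcal S$, put
$$\operatorname{err}(\theta,\tau)=\min_{\epsilon=\pm1}\sum_{i=1}^d\theta_i^2\,\mathbf 1(\epsilon\tau_i\theta_i\le0).$$
This is the spike variance on variables that $\tau$ omits or signs wrongly, under the better orientation.

**Condition 1.** $\lambda\ge1$, and $|\theta^{(m)}|^2\le\lambda$ for every $m$.

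**Condition 2.** There is a $\sigma\in\mathcal S$ with $\operatorname{err}(\theta^{(m)},\sigma)=0$ for every $m$.

Condition 1 permits unequal spikes. Condition 2 says that no two datasets conflict in sign once they are suitably oriented. A variable may matter in some datasets and not in others, as in the heterogeneity structure of [8].

The minimax risk is
$$\mathcal R=\inf_{\hat\sigma}\ \sup\ \mathbb E\,\frac1{M\lambda}\sum_{m=1}^M\operatorname{err}(\theta^{(m)},\hat\sigma).$$
The supremum is over loadings that satisfy Conditions 1–2. The infimum is over possibly randomized estimators with values in $\mathcal S$, which may use $s$ and $\lambda$. A weighted loss is needed because the sign of a negligible loading cannot be learned.

### 2.3. A sign-preserving transformation

If scalars $x_1,\dots,x_M$ are fitted by least squares subject to a common sign, that sign is the sign of $\sum_m x_m|x_m|$. A hard version of the sign-based contrast thus leads to a vote of signed squares. We use the vector analogue
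$$g(x)=x\{1+(|x|-\sqrt r)_+\},\qquad x\in\mathbb R^r,$$
applied to the rows of the data. Its mean preserves the sign of a loading, and is at least linear in small loadings and quadratic in large ones.

For large $n$ we also estimate the score direction, using the criterion of Lasso-penalized PCA [17]. For a threshold $\omega$, let
$$\Psi(y)=\Big\{\sum_i(|y_i|-\omega)_+^2\Big\}^{1/2}=\max_{|u|\le1}\{\langle u,y\rangle-\omega\|u\|_1\},\qquad V(X)=\max_{|w|=1}\Psi(Xw).$$
Let $\hat v(X)$ be a maximizing $w$.

### 2.4. Statistical properties

Define
$$M_0=\Delta^2(1+B\ell^2),\qquad M_*=M_0+L\min(M_0,\,n\Delta^2).$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that, if $\lambda\ge1$, $\Delta\ge C$ and $M\ge C$, then $\mathcal R\ge c\min(1,M_*/M)$.*

**Theorem 2.** *For every $\varepsilon>0$ there is a constant $K_\varepsilon$ with the following property. If Conditions 1–2 hold, $\Delta\ge1$ and $M\ge K_\varepsilon M_*$, then Algorithm 1 below, tuned to $\varepsilon$, has risk at most $\varepsilon$.*

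Consequently, along any sequence with $\lambda\ge1$ and $\Delta,M\to\infty$,
$$\mathcal R\to0\quad\Longleftrightarrow\quad M/M_*\to\infty .$$
The term $M_0$ is the cost of the signs, and $M_*\asymp M_0$ when $s=d$. The second term accounts for the search for the relevant variables.

In the least favorable configurations, each dataset spreads its loading over a random subset of the relevant variables. Below the spectral threshold this subset has size of order $n\lambda/\ell$. The entries are then too small to be found within the dataset, yet too few to make the loading well correlated with $\sigma$.

Algorithm 1 has two nonconvex steps. Omitting them gives a *reduced version*, which consists of sorting, convex programs and a random rounding.

**Theorem 3.** *Theorem 2 holds for the reduced version with $M_*$ replaced by $n\Delta^2(L+B)$. For bounded $n$, this quantity is of the same order as $M_*$.*

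The next result identifies the source of the factor $1+B\ell^2$.

**Proposition 1.** *Let $s=d$, $\lambda\ge1$ and $\Delta,M\to\infty$. Suppose that the scores $z^{(m)}$ are observed and oriented so that $\sigma_i\theta_i^{(m)}\ge0$ for all $i,m$. Then the minimax risk tends to zero if and only if $M/\Delta^2\to\infty$.*

### 2.5. Computation

Let $\mathcal E$ be the set of $s\times s$ positive semidefinite matrices with unit diagonal. The tuning parameters are given in Section 2.5.1.

**Algorithm 1.**

1. *Copy.* For each dataset $X$, draw standard Gaussian matrices $W_0,\dots,W_4$ with average $\bar W$. Set $X_j=X/\sqrt5+W_j-\bar W$. Given $z$, these five copies are independent, with mean $\theta z^\top/\sqrt5$ and standard Gaussian noise.

2. *Select a set $\hat S$ of $s$ variables from the copies $X_0^{(m)}$.*
   - (a) If $n<C_\eta$ or $n\Delta^2\le M_0$, take the $s$ rows with the largest pooled sums of squares.
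   - (b) Otherwise, for $\tau\in\mathcal S$ with support $T$, let $X_T$ denote the rows in $T$ and put
   $$f(X,\tau)=|X^\top\tau|/\sqrt s+V(X_T),\qquad F(\tau)=\sum_m\{f(X_0^{(m)},\tau)-\mathbb Ef(W,\tau)\}.$$
   Choose $\hat S$ to minimize the maximum of $F(\tau)$ over $\tau\in\mathcal S$ supported outside $\hat S$.

   From now on keep only the rows in $\hat S$.

3. *Transform.* For $j\in\{2,3,4\}$, form $s\times r$ matrices $Y_{m,j}$ in one or two channels.
   - Channel I has $r=n$ and applies $g$ to the rows of $X_j^{(m)}$.
   - Channel II is used only if $n\ge C_\eta$ and $\ell<\sqrt n$. It has $r=1$ and applies $g$ to the entries of $X_j^{(m)}\hat v(X_1^{(m)})$.

4. *Weight.* In each channel, with its parameter $b$, put $A=sr+b^2$ and compute
$$Z^\circ\in\operatorname*{argmax}_{Z\in\mathcal E}\sum_m\ln\big(A+\langle Z,Y_{m,2}Y_{m,2}^\top\rangle\big),\qquad w_m^2=\frac{A}{A+\langle Z^\circ,Y_{m,2}Y_{m,2}^\top\rangle},$$
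$$\hat\Gamma=\frac1{Mb^2}\sum_mw_mY_{m,3}Y_{m,4}^\top .$$

5. *Round.* Let $\hat Z$ maximize over $\mathcal E$ the sum of $\langle Z,\hat\Gamma\rangle$ over the channels. On $\hat S$, let $\hat\sigma$ be the signs of a $\mathcal N(0,\hat Z)$ vector. Set $\hat\sigma=0$ elsewhere.

The reduced version always uses rule 2(a) and never uses Channel II.

The weights keep datasets with dense loadings from drowning out those with sparse ones. Their analysis uses the optimality condition familiar from log-optimal portfolios [7]. Creating copies by adding noise is a known device; see, e.g., [5]. Step 5 is the relaxation and rounding of Goemans and Williamson [9], which we analyze through Grothendieck's inequality as in [10].

#### 2.5.1. Tuning parameters

Fix a small $\delta>0$, depending only on $\varepsilon$. Put $\eta=\delta^2$, and take $c_\eta,C_\eta$ from Lemma 3 in the Appendix. Let $\omega^2=C_\eta\ln(e+B)$. Set $h=C_\eta\omega$ if Channel II is used, and $h=3n^{1/4}$ otherwise. Take $b=\delta n\lambda/h$ in Channel I and $b=c_\eta^2\delta n\lambda/3$ in Channel II.

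## 3. Examples

If the loadings are identical, stacking gives one dataset with $nM$ observations. The usual sparse PCA rate [5] then calls for about $\Delta L$ datasets. This is the benchmark for the following cases.

### 3.1. Fixed sample size

As in [8,16], fix $n$ and let $\lambda=d^\alpha$ and $s=\lfloor d^\beta\rfloor$. Take $0\le\alpha<\beta\le1$, whereas the conditions of [8] require $\beta<\alpha$. Then
$$M_*\asymp \frac{s^2L}{\lambda^2}+\frac{s^3}{\lambda^4}.$$
For $M=\lfloor d^\gamma\rfloor$ with $\gamma>0$, the critical exponent is therefore
$$\gamma_*=\max\{2(\beta-\alpha),\ 3\beta-4\alpha\}.$$
The risk tends to zero if $\gamma>\gamma_*$ and stays bounded away from zero if $\gamma<\gamma_*$. The boundary has a corner at $\alpha=\beta/2$, and the reduced version attains it throughout. With identical loadings the exponent is $\beta-\alpha$.

### 3.2. Fixed spike

Fix $\lambda\ge1$, and let $s=d$, $n\ge\ln^2(e+d)$ and $d/n\to\infty$.

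| What the datasets share | Order of the number of datasets needed |
|---|---|
| Loadings | $d/n$ |
| Signs, with oriented scores observed | $(d/n)^2$ |
| Signs | $(d/n)^3\ln^2(d/n)$ |

## 4. Discussion

Shared signs can be learned from datasets that are individually uninformative, but in the worst case this takes polynomially more datasets than shared magnitudes would. This quantifies the distinction between the two contrasts of [8].

The results assume one spike, identity noise covariance, equal sample sizes, and known $s$ and $\lambda\ge1$. They locate the threshold for consistency and do not give the exact rate of decay beyond it. They concern the common pattern rather than the individual loading vectors, and we make no optimality claim for the penalized estimator of [8]. For growing $n$, the bound of Theorem 3 can exceed $M_*$ by a factor of order up to $n$. We do not know how much of this gap is a computational barrier.

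## Appendix

Below, $c,C$ are absolute constants unless they carry a subscript $\delta$ or $\eta$, and $\xi$ is standard Gaussian. We use the following facts.

- **(F1)** A 1-Lipschitz function $Y$ of a standard Gaussian vector has variance at most 1, and $P(|Y-\mathbb EY|>x)\le2e^{-x^2/2}$ [4]. If $Y\ge0$, then $\mathbb EY\ge(\mathbb EY^2)^{1/2}-1$.
- **(F2)** $P(\chi_k^2-k>2\sqrt{kx}+2x)\le e^{-x}$ [4].
- **(F3)** Of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum (Sudakov–Fernique; see [1]).
- **(F4)** Let $\|H\|_\square=\max_{\tau,\tau'\in\{\pm1\}^s}\tau^\top H\tau'$. Then $|\langle Z,H\rangle|\le2\|H\|_\square$ for $Z\in\mathcal E$ (Grothendieck; see [10]).
- **(F5)** Two standard normal variables with correlation $1-x$ have different signs with probability $\arccos(1-x)/\pi\le\sqrt{x/2}$ [9].

### A.1. Proof of Theorem 1

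**A prior.** Take integers $k,J,D$ with $N=kJ\le s$ and $ND\le d$. Fix $N$ disjoint groups of $D$ variables, arranged in $k$ blocks of $J$ groups. Draw $\sigma$ by choosing one variable and one sign uniformly in each group.

Then generate the loadings independently for each dataset and each block. With probability $1/2$ the block is zero. Otherwise one of its $J$ chosen variables, selected uniformly, receives the loading $\sigma_i\sqrt{\lambda/k}$. Conditions 1–2 hold surely. Let $I$ be the mutual information between $\sigma$ and one dataset.

**Lemma 1.** *There are absolute constants $c_1>0$ and $C_1\ge10^4$ such that the following holds. Suppose that $k\ge C_1$, $M\ge C_1J$, and either $D=1$ or $N\ge s/2$. If $MI\le c_1N\ln(2D)$, then $\mathcal R\ge1/200$.*

*Proof.* Call $\tau\in\mathcal S$ *close* if $\tau$ or $-\tau$ agrees with $\sigma$ on at least $0.9N$ of the chosen variables. For fixed $\tau$, the number of agreements is a sum of $N$ independent Bernoulli variables. Their means are at most $1/2$ and total at most $s/(2D)$. Hoeffding's inequality for bounded $D$, and Chernoff's for large $D$, give
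$$P(\tau\text{ is close})\le p_0:=2e^{-cN\ln(2D)}.$$
Given $\sigma$, the datasets are independent, so they carry information at most $MI$. By Fano's inequality, any estimator is close with probability at most $(MI+\ln2)/\ln(1/p_0)\le1/2$.

Now fix $\sigma$ and a $\tau$ that is not close. For one dataset, $\operatorname{err}(\theta,\tau)/\lambda$ is the minimum of two averages of $k$ independent Bernoulli variables. Each average has mean at least $0.05$, so the minimum has mean at least $0.05-k^{-1/2}\ge0.04$.

The average loss over datasets is a function of $Mk$ independent choices, each of which can change it by at most $1/(Mk)$. It is therefore below $0.02$ with probability at most $e^{-cMk}$. It depends on $\tau$ only through one of $3^N$ restrictions, and $N\le Mk/C_1$. Hence, with probability at least $3/4$, every $\tau$ that is not close has loss at least $0.02$. Any estimator thus has loss at least $0.02$ with probability at least $1/4$. ∎

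Write $z=|z|v$ and $t=\lambda|z|^2/k$. Let $P_0$ be the law of pure noise, and let $x_i$ denote the rows of $X$. Given $\sigma$ and $z$, the likelihood ratio with respect to $P_0$ is a product over blocks of
$$\Lambda_v=\frac12+\frac1{2J}\sum_i\exp\big(\sqrt t\,\sigma_i\langle x_i,v\rangle-t/2\big),$$
where the sum is over the chosen variables of the block. With $\rho=\langle v,v'\rangle$,
$$\mathbb E_0(\Lambda_v-1)(\Lambda_{v'}-1)=\frac{e^{t\rho}-1}{4J}.\tag{1}$$
We bound $I$ by the average Kullback–Leibler divergence from a reference law not depending on $\sigma$, and use $\mathrm{KL}\le\ln(1+\chi^2)$.

**The range $C_1\le M\le c\Delta^2L$.** Take $k=\lceil C_2n\lambda\rceil$ with $C_2$ a large constant. Reveal $z$ and use the reference $P_0$. By (1),
$$I\le \frac{k\,\mathbb E(e^t-1)}{4J}\le\frac{N}{C_2J^2}.$$
The information condition of Lemma 1 therefore holds if $M\le c_1C_2J^2\ln(2D)$.

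If $M\ge C_1\lfloor s/k\rfloor$, take $J=\lfloor s/k\rfloor\ge\Delta/(4C_2)$ and $D=\lfloor d/s\rfloor$. The condition then follows from $M\le c\Delta^2L$. Otherwise take $J=\lfloor M/C_1\rfloor$ and $D=1$. The condition then follows from $M\le2C_1J$, because $C_2$ is large. In both cases $\mathcal R\ge1/200$.

**The remaining range.** If $B$ is bounded by a constant, then $M_*\le C\Delta^2L$ and no further range is needed. So assume that $B$ exceeds a large constant and that $M>c\Delta^2L$. Put
$$t_0=\ell/C_1,\qquad k=\lceil n\lambda/t_0\rceil,\qquad J=\lfloor s/k\rfloor,\qquad \nu=\frac{k}{2J}.$$
For large $\Delta$ we have $k\ge C_1$, $N\ge s/2$ and $C_1J\le\Delta\ln(e+\Delta)\le M$. Also,
$$t\le t_0|z|^2/n,\qquad \nu\le k^2/s\le 4n/(Bt_0^2).$$

Reveal only $|z|$. Let $v,v'$ be independent and uniform on the sphere, and put $\bar e=\mathbb E_\rho e^{t\rho}$ and $H=e^{t\rho}-\bar e$. We claim that
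$$\mathbb E_{|z|}\ln\mathbb E_\rho e^{\nu H}\le C\nu^2t_0^2/n,\qquad \mathbb E_{|z|}(\bar e-1)\le Ct_0^2/n.\tag{2}$$

To prove this, recall that $\rho$ is symmetric and that its even moments are at most those of $\mathcal N(0,1/n)$.

First let $|z|^2\le4n$. Then $t\le4t_0\le\sqrt n$, so $\bar e-1\le Ct^2/n$. Since $B$ is large,
$$\nu t^2e^t\le64ne^{4t_0}/B\le n/8.$$
Put $H_0=e^{t\rho}-1-t\rho$ and $H_1=H_0-\mathbb EH_0$, so that $H=t\rho+H_1$. From $0\le H_0\le t^2\rho^2e^{t|\rho|}/2$ we obtain
$$\mathbb EH_1^4\le C(t^2/n)^4,\qquad \mathbb Ee^{4\nu H_0}\le\mathbb Ee^{n\rho^2/4}\le\sqrt2.$$
Using Cauchy–Schwarz and $e^y\le1+y+y^2e^{y_+}/2$,
$$\ln\mathbb Ee^{\nu H}\le\tfrac12\ln\mathbb Ee^{2\nu t\rho}+\tfrac12\ln\mathbb Ee^{2\nu H_1}\le\frac{\nu^2t^2}n+\nu^2\,\mathbb E\big(H_1^2e^{2\nu H_0}\big)\le\frac{C\nu^2t^2}n .$$

Next let $|z|^2>4n$. Hoeffding's lemma gives $\ln\mathbb Ee^{\nu H}\le\nu^2e^{2t}$, and clearly $\bar e-1\le e^{2t}$. By Cauchy–Schwarz and the chi-square moment generating function,
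$$\mathbb E\{e^{2t}\mathbf 1(|z|^2>4n)\}\le e^{4t_0-0.4n}\le Ct_0^2/n.$$
This proves (2).

Now take $D=1$. The function $\bar\Lambda=\mathbb E_v\Lambda_v$ is at least $1/2$ and does not depend on $\sigma$. Use as reference the law under which the blocks are independent with likelihood ratios $\bar\Lambda$. Expanding the product over blocks $a$ gives an orthogonal decomposition, so
$$1+\chi^2=\sum_{T\subset\{1,\dots,k\}}\mathbb E_0\frac{\{\mathbb E_v\prod_{a\in T}(\Lambda_{v,a}-\bar\Lambda_a)\}^2}{\prod_{a\in T}\bar\Lambda_a}\le\sum_{j=0}^k\binom kj\mathbb E_\rho\Big(\frac H{2J}\Big)^j\le\mathbb E_\rho e^{\nu H}.$$
The first inequality uses $\bar\Lambda\ge1/2$ and $\mathbb E_0(\Lambda_v-\bar\Lambda)(\Lambda_{v'}-\bar\Lambda)=H/(4J)$, which follows from (1). The same identity writes every $\mathbb E_\rho H^j$ as a positive multiple of the expectation of a square, which justifies the second inequality.

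By (2), $I\le Cn/(B^2\ell^2)$. Since $sB=n\Delta^2$, Lemma 1 applies when $M\le c\Delta^2B\ell^2$.

Next take $D=\lfloor d/s\rfloor$ and the reference $P_0$. By (1),
$$1+\chi^2=\mathbb E_\rho\Big(1+\frac{e^{t\rho}-1}{4J}\Big)^k\le e^{\nu(\bar e-1)}\,\mathbb E_\rho e^{\nu H}.$$
Hence $I\le C\{1/B+n/(B^2\ell^2)\}$, and Lemma 1 applies when $M\le cL\Delta^2\min(n,B\ell^2)$.

**Conclusion.** The largest of $\Delta^2L$, $\Delta^2B\ell^2$ and $L\Delta^2\min(n,B\ell^2)$ is at least $M_*/4$. Thus $\mathcal R\ge1/200$ for $C_1\le M\le M'=\lfloor cM_*\rfloor$. For $M>M'$, give all but $M'$ datasets zero loadings. This yields $\mathcal R\ge M'/(200M)$. ∎

### A.2. Three lemmas for the upper bounds

**Lemma 2.** *Let $x\sim\mathcal N(av,I_r)$ with $|v|=1$. Then $\operatorname{Cov}g(x)\preceq C(1+a^2)I_r$ and $\mathbb Eg(x)=\varphi(a)v$. Here $\varphi$ is odd, and for $a\ge0$,*
$$\varphi(a)\ge\max\{a,\ a^2/(3r^{1/4})\}.$$

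*Proof.* The form of the mean follows from rotational symmetry. Take $v$ to be the first coordinate vector, let $a\ge0$, and put $\psi=1+(|x|-\sqrt r)_+$. Gaussian integration by parts gives
$$\varphi(a)=a\,\mathbb E\psi+\mathbb E\{\mathbf 1(|x|>\sqrt r)\,x_1/|x|\}.$$
The last term is nonnegative, by reflection in $x_1$. By (F1), $\mathbb E\psi\ge\max(1,\sqrt{r+a^2}-\sqrt r)$. Therefore $\varphi(a)\ge\max\{a,\ a^3/(a+2\sqrt r)\}$. Use the first term for $a\le r^{1/4}$ and the second otherwise.

For a unit vector $w$, we have $\langle w,g(x)\rangle=a\langle w,v\rangle\psi+\langle w,\xi\rangle\psi$. The first term has variance at most $a^2$, because $\psi$ is 1-Lipschitz. The second has second moment at most $C(1+a^2)$, because $\psi\le1+a+(|\xi|-\sqrt r)_+$. ∎

**Lemma 3.** *For each $\eta\in(0,1)$ there are $c_\eta>0$ and $C_\eta\ge2$ such that the following holds with $\omega^2=C_\eta\ln(e+B)$ and $h=C_\eta\omega$. Let $n\ge C_\eta$, $\lambda\ge1$ and $\Delta\ge1$. Let $X=\mu v^\top+W$ have $p\le s$ rows, where $|v|=1$ and*
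$$|\mu|^2\le n\lambda/\eta,\qquad\sum_i\mu_i^2\,\mathbf 1(|\mu_i|\ge h)\ge\eta n\lambda.$$
*Then*
$$\mathbb EV(X)-\mathbb EV(W)\ge c_\eta\sqrt{n(1+1/B)},\qquad P\{|\langle\hat v(X),v\rangle|\ge c_\eta\}\ge1-\eta.$$

*Proof.* For scalar $\xi$, let $q=\mathbb E(|\xi|-\omega)_+^2\le\min(1,2e^{-\omega^2/2})$. Since $s=Bn\lambda^2$, we have $sq\le\zeta n\lambda^2$, where $\zeta$ can be made arbitrarily small by increasing $C_\eta$. The function $a\mapsto\mathbb E(|\xi+a|-\omega)_+^2$ is even and convex, with second derivative at most 2. It therefore lies between $q$ and $q+a^2$.

Let $V_\varrho$ be the maximum of $\Psi(Xw)$ over unit vectors $w$ with $|\langle w,v\rangle|\le\varrho$. For $|u|\le1$ and $|w|=1$, the increment variances of $u^\top Ww$ are at most those of $\langle u,\xi\rangle+\langle w,\xi'\rangle$. By (F3), convexity of $\Psi$ and (F1),
$$\mathbb EV_\varrho\le\sqrt n+\mathbb E\max_\pm\Psi(\xi\pm\varrho\mu)\le U:=\sqrt n+(pq+\varrho^2|\mu|^2)^{1/2}+1.$$
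The same argument gives $\mathbb EV(W)\le U$.

It suffices to prove, for a small $\varrho$ depending only on $\eta$, that
$$\mathbb EV(X)-U\ge c_\eta\sqrt{n(1+1/B)}.\tag{3}$$
Indeed, (3) gives the first assertion directly. It also gives the second, by Chebyshev's inequality for the 2-Lipschitz function $V-V_\varrho$ and $n\ge C_\eta$.

Let $T=\{i:|\mu_i|\ge h\}$. We distinguish two cases according to a large constant $\lambda_\eta$.

Suppose that $\lambda\ge\lambda_\eta$. For $i\in T$, Jensen's inequality gives
$$\mathbb E(|\mu_i+\xi|-\omega)_+^2\ge\mu_i^2/4\ge q+\mu_i^2/8.$$
Thus $\mathbb EV(X)\ge\mathbb E\Psi(Xv)\ge(pq+\eta n\lambda/8)^{1/2}-1$. For $\varrho\le\eta/4$,
$$\mathbb EV(X)-U\ge G-3\sqrt n,\qquad G=\frac{\eta n\lambda}{32\sqrt{sq+n\lambda}}.$$
For small $\zeta$ and large $\lambda_\eta$ we have $G\ge\eta\sqrt n/(32\sqrt{\zeta+1/\lambda})\ge6\sqrt n$. Also $G\ge c\eta\sqrt{n/B}$, because $sq+n\lambda\le2s$. This proves (3).

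Suppose that $\lambda<\lambda_\eta$. Let $u$ be $\mu_T/|\mu_T|$, extended by zeros. Then $V(X)\ge|X^\top u|-\omega\|u\|_1$, and $\omega\|u\|_1\le|\mu_T|/C_\eta$. By (F1),
$$\mathbb EV(X)-U\ge\sqrt n\Big\{\sqrt{1+\eta}-1-\frac{\sqrt{\lambda_\eta/\eta}}{C_\eta}-\big(\zeta\lambda_\eta^2+\varrho^2\lambda_\eta/\eta\big)^{1/2}\Big\}-2.$$
This is at least $\eta\sqrt n/4$ for small $\varrho$ and large $C_\eta$. Since $1/B=\lambda/\Delta\le\lambda_\eta$, (3) follows. ∎

For a matrix $U$ with $s$ rows, put $\|U\|_*=\max_{\tau\in\{\pm1\}^s}|U^\top\tau|$. Averaging over $\tau$ shows that $\|U\|_F\le\|U\|_*$.

**Lemma 4.** *Let $\Xi=[\Xi_1,\dots,\Xi_M]$ consist of $s\times r$ blocks. Suppose that all rows of all blocks are independent and centered. Suppose that row $i$ of $\Xi_m$ has covariance at most $\kappa_{im}I_r$, with $\sum_i\kappa_{im}\le\kappa s$ for each $m$. Then, for every fixed $s\times rM$ matrix $U$,*
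$$\mathbb E\|\Xi\|_*\le\sqrt\kappa\,(s+2\sqrt{srM}),\qquad\mathbb E\|U\Xi^\top\|_\square\le3s\sqrt\kappa\,\|U\|_*.$$

*Proof.* Let $\Xi_{i\cdot}$ be the rows of $\Xi$, and put $\zeta=\sum_i\epsilon_i\Xi_{i\cdot}$ with independent random signs $\epsilon_i$. Then $\operatorname{Cov}\zeta\preceq\kappa sI$. Cauchy–Schwarz gives $\sum_i\mathbb E|\langle\Xi_{i\cdot},y\rangle|\le s\sqrt\kappa\,|y|$. By symmetrization and contraction [4], for any bounded set $\mathcal Y$,
$$\mathbb E\sup_{y\in\mathcal Y}\sum_i|\langle\Xi_{i\cdot},y\rangle|\le s\sqrt\kappa\sup_{y\in\mathcal Y}|y|+2\,\mathbb E\sup_{y\in\mathcal Y}\langle\zeta,y\rangle.$$
The unit ball gives the first bound. For $\mathcal Y=\{U^\top\tau:\tau\in\{\pm1\}^s\}$, the last expectation is $\sum_i\mathbb E|\langle U_{i\cdot},\zeta\rangle|\le s\sqrt\kappa\,\|U\|_F$. This gives the second bound. ∎

### A.3. Proofs of Theorems 2 and 3

We prove Theorem 2 first. Fix $\delta$. The symbols $o(1)$, $o_p$ and $O_p$ refer to $M/M_*\to\infty$, uniformly over all other parameters. We show that the risk is at most $C\sqrt\delta+o(1)$.

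Put $u^{(m)}=\theta^{(m)}/\sqrt\lambda$, $\mu^{(m)}=|z^{(m)}|\theta^{(m)}/\sqrt5$ and $v_m=z^{(m)}/|z^{(m)}|$. Each copy then has conditional mean $\mu^{(m)}v_m^\top$. Call $m$ *regular* if
$$\delta n\le|z^{(m)}|^2/5\le n/\delta.$$
Each dataset is irregular with probability at most $C\sqrt\delta$, and its loss is at most 1. For regular $m$ we have $\mu_i^2\ge\delta n\lambda u_i^2$ and $|\mu|^2\le n\lambda/\delta$. We omit the index $m$ when it is clear. Let $S$ be a set of size $s$ containing the support of $\sigma$.

**Step 1: selection by rule 2(a).** Here $M/(n\Delta^2L)\to\infty$. Let $Q_i$ be the pooled sum of squares of row $i$, minus $nM$. Given the scores, $Q_i$ has mean $\bar Q_i=\sum_m(\mu_i^{(m)})^2$ and variance $2nM+4\bar Q_i$. By the choice of $\hat S$, for any $x>0$,
$$\sum_{i\in S\setminus\hat S}\bar Q_i\le\sum_{i\in S}|Q_i-\bar Q_i|+sx+\sum_{i\notin S}(Q_i-x)_+.$$
Take $x=2\sqrt{nML}+2L$ and use (F2). The right side has expectation at most
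$$C\big(s\sqrt{nML}+sL+\sqrt{sn\lambda M}\big)=o(n\lambda M).$$
So the sum over regular $m$ of $\sum_{i\notin\hat S}u_i^2$ has expectation $o(M)$.

**Step 2: selection by rule 2(b).** Here $M/(M_0L)\to\infty$ and $s\ge n\ge C_\eta$. Moreover $\ell<\sqrt n$, since $\ell=\sqrt n$ would force $B\ge1$ and hence $M_0\ge n\Delta^2$. Thus $h$ is as in Lemma 3, and $h^2=C_\eta^3\ell$.

Condition on the scores, and let $\bar F(\tau)=\mathbb EF(\tau)$. Each $F(\tau)$ is a $2\sqrt M$-Lipschitz function of the noise, and $\mathcal S$ has at most $e^{2sL}$ elements. By (F1), with probability at least $1-\delta$,
$$\max_\tau|F(\tau)-\bar F(\tau)|\le5\sqrt{MsL}.$$
Let $\tau^*$ be the restriction of $\sigma$ to $S\setminus\hat S$. Since $\bar F$ vanishes on patterns supported outside $S$, the choice of $\hat S$ gives $\bar F(\tau^*)\le10\sqrt{MsL}$ on this event.

Both terms of $f$ are convex and even in $X$. Hence each contributes a nonnegative amount to $\bar F$ in every dataset. Consider a regular $m$ with $\sum_{i\notin\hat S}u_i^2\ge2\delta$. Outside $\hat S$, either the entries with $|\mu_i|\ge h$ or those with $|\mu_i|<h$ satisfy $\sum\mu_i^2\ge\eta n\lambda$.

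In the first case, Lemma 3 shows that $m$ contributes at least $c_\eta\sqrt{n(1+1/B)}$ to $\bar F(\tau^*)$.

In the second case, $|\langle\tau^*,\mu\rangle|\ge\eta n\lambda/h$. For $n\ge2$ and $a\ge0$,
$$\mathbb E|av+\xi|-\mathbb E|\xi|\ge c\min(a^2/\sqrt n,\ a).$$
Indeed, the left side is even and convex in $a$. Its second derivative is $\mathbb E(|\xi_\perp|^2/|av+\xi|^3)$, where $\xi_\perp$ is the part of $\xi$ orthogonal to $v$, and this is at least $c/\sqrt n$ for $a\le\sqrt n$. After rescaling, $m$ contributes at least $c_\delta\min\{\sqrt n/(B\ell),\sqrt{n/(B\ell)}\}$.

Since $\ell\le1+B\ell^2$, the contribution in either case is at least
$$c_\delta\Big\{\frac n{B(1+B\ell^2)}\Big\}^{1/2}=c_\delta\sqrt{s/M_0}.$$
There are thus at most $C_\delta\sqrt{MM_0L}=o(M)$ such datasets.

Under either rule, the variables outside $\hat S$ contribute at most $C\sqrt\delta+o(1)$ to the risk.

**Step 3: the transformed means.** Restrict all vectors to $\hat S$, and replace any zero entries of $\sigma$ there by $1$. Condition on the scores and on copies 0 and 1. By Lemma 2, in each channel
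$$Y_{m,j}=G_m+\Xi_{m,j},\qquad G_mG_m^\top=\bar y_m\bar y_m^\top,$$
with centered noise $\Xi_{m,j}$. The entries of $\bar y_m$ are $\varphi(\mu_i)$ in Channel I and $\varphi(\mu_i\langle v_m,\hat v\rangle)$ in Channel II. In particular, $\sigma_i\sigma_j\bar y_{mi}\bar y_{mj}\ge0$.

Say that a channel *covers* $m$ if there is a set $I_m\subset\hat S$ such that
$$|\bar y_{mi}|\ge bu_i^2\quad(i\in I_m),\qquad\sum_{i\in\hat S\setminus I_m}u_i^2\le\delta.$$
Let $m$ be regular. There are three cases.

- If Channel II is absent, Channel I covers $m$ with $I_m=\hat S$, by the quadratic bound of Lemma 2.
- If Channel II is present and $\sum u_i^2\mathbf 1(|\mu_i|\ge h)\le\delta$, Channel I covers $m$ with $I_m=\{i:|\mu_i|<h\}$, by the linear bound.
- Otherwise Lemma 3 applies to copy 1. With probability at least $1-\eta$, Channel II covers $m$ with $I_m=\hat S$.

The expected fraction of uncovered datasets is therefore at most $C\sqrt\delta$.

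**Step 4: the noise.** Put $K=M/M_0$, which tends to infinity. The matrices $\Xi_j=[\Xi_{1,j},\dots,\Xi_{M,j}]$ satisfy the assumptions of Lemma 4 with
$$\kappa=C\big(1+\max_m\lambda|z^{(m)}|^2/s\big).$$
By (F2), $\max_m|z^{(m)}|^2\le2n+6\ln M$ with probability at least $1-1/M$. Since $\lambda/s=1/(n\Delta)$ and $\ln M_0\le Cn\Delta$, it follows that $\kappa=O_p(\ln K)$.

Since $h^2\le C_\delta\ell$, both channels satisfy
$$\frac{s^2A}{b^4}=\frac{s^3r}{b^4}+\frac{s^2}{b^2}\le C_\delta\Delta^2(B\ell^2+\ell)\le C_\delta M_0.\tag{4}$$
In particular $s^2\le MA$ for large $K$, and Lemma 4 gives $\mathbb E\|\Xi_j\|_*\le3\sqrt{\kappa MA}$.

Apply the first-order condition for $Z^\circ$ in the direction $\tau\tau^\top-Z^\circ$. For every $\tau\in\{\pm1\}^s$,
$$\sum_mw_m^2|Y_{m,2}^\top\tau|^2\le\sum_mw_m^2\langle Z^\circ,Y_{m,2}Y_{m,2}^\top\rangle\le MA.$$
Put $\bar U=[w_mG_m]_m$ and $U=[w_mY_{m,3}]_m$. As $w_m\le1$,
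$$\|\bar U\|_*\le\sqrt{MA}+\|\Xi_2\|_*,\qquad\|U\|_*\le\|\bar U\|_*+\|\Xi_3\|_*.$$
Let $\Gamma=(Mb^2)^{-1}\sum_mw_m\bar y_m\bar y_m^\top$. Then
$$Mb^2(\hat\Gamma-\Gamma)=U\Xi_4^\top+\Xi_3\bar U^\top,$$
and the two factors in each product are independent. Lemma 4 and (4) give
$$\mathbb E\|\hat\Gamma-\Gamma\|_\square\le C_\delta\kappa K^{-1/2}.$$

Put $\Omega_{ij}=1-\sigma_i\sigma_j\hat Z_{ij}\ge0$. Compare $\hat Z$ with the feasible point $\sigma\sigma^\top$ and use (F4):
$$\sum_{\text{channels}}\frac1{Mb^2}\sum_mw_m\sum_{i,j}|\bar y_{mi}||\bar y_{mj}|\,\Omega_{ij}=O_p(K^{-1/2}\ln K).\tag{5}$$

**Step 5: the weights are not too small.** Put $\vartheta_m=\langle Z^\circ,\Xi_{m,2}\Xi_{m,2}^\top\rangle\ge0$. By (F4),
$$\sum_m\vartheta_m\le2\|\Xi_2\|_*^2=O_p(MA\ln K).$$
So all but $o_p(M)$ datasets have $\vartheta_m\le K^{1/4}A$ in each channel.

Consider such a dataset that is covered, and work in a channel that covers it. If $\sum_{i\in I_m}u_i^2<\delta$, its loss on $\hat S$ is at most $2\delta$. Otherwise $\|\bar y_m\|_1\ge\delta b$. Since
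$$\langle Z^\circ,Y_{m,2}Y_{m,2}^\top\rangle\le2\|\bar y_m\|_1^2+2\vartheta_m$$
and $A\ge b^2$, we obtain $w_m\|\bar y_m\|_1\ge\delta bK^{-1/8}/3$.

For these remaining datasets, define
$$\pi_{mj}=\frac{|\bar y_{mj}|}{\|\bar y_m\|_1},\qquad d_m=\sum_{i\in I_m}\sum_ju_i^2\,\pi_{mj}\,\Omega_{ij}.$$
The covering inequality and (5) show that $M^{-1}\sum_md_m=O_p(K^{-3/8}\ln K)=o_p(1)$.

**Step 6: rounding.** For such a dataset, draw $j$ from the distribution $\pi_m$, and orient $\hat\sigma$ to agree with $\theta^{(m)}$ at $j$. A nonzero loading $i$ is then wrongly signed exactly when $\hat\sigma_i\hat\sigma_j\ne\sigma_i\sigma_j$. By (F5) and Cauchy–Schwarz, the expected loss on $I_m$, given $\hat Z$, is at most
$$\sum_{i\in I_m}\sum_ju_i^2\,\pi_{mj}\sqrt{\Omega_{ij}/2}\le\sqrt{d_m}.$$
The variables in $\hat S\setminus I_m$ add at most $\delta$. Since the loss is bounded by 1, Steps 1–6 give a risk of at most $C\sqrt\delta+o(1)$. Choosing $\delta$ and then $K_\varepsilon$ proves Theorem 2.

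For Theorem 3, Step 1 applies because $M/(n\Delta^2L)\to\infty$, and Step 2 is not needed. Channel I covers every regular dataset. With $h=3n^{1/4}$, the left side of (4) is at most $C_\delta n\Delta^2(1+B)$. Steps 4–6 therefore hold with $M_0$ replaced by $n\Delta^2(1+B)$, whose logarithm is also at most $Cn\Delta$. ∎

### A.4. Proof of Proposition 1

The first range in Section A.1 was treated with the scores revealed. Together with the last paragraph of that section, it gives a risk of at least $c\min(1,\Delta^2/M)$.

Conversely, let $\hat\sigma_i$ be the sign of $\sum_mg(\langle x_i^{(m)},v_m\rangle)$, with $r=1$. Given the scores, Lemma 2 shows that this sum has a mean of sign $\sigma_i$ and absolute value at least $\sum_m|z^{(m)}|^2(\theta_i^{(m)})^2/3$. A wrong sign requires a deviation at least as large as this mean. Summing the expected absolute deviations over $i$ and using $n\lambda\le s$,
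$$\mathbb E\sum_m|z^{(m)}|^2\operatorname{err}(\theta^{(m)},\hat\sigma)\le Cs\sqrt M.$$
Discarding the irregular datasets bounds the risk by $C\sqrt\delta+C\Delta/(\delta\sqrt M)$ for every $\delta>0$. ∎
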